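\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\Fr}{{\scriptscriptstyle\mathsf{F}}}
\newcommand{\St}{{\scriptscriptstyle\mathsf{S}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\setlist[description]{font=\normalfont\itshape,labelindent=2em}

\begin{document}

\title[Conditioning of matrix Abelian means]{Conditioning of matrix Abelian means and a quantitative Loewner theorem}
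\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A matrix Abelian mean sums a series of $d\times d$ matrices as the limit of $\sum_k A_kf(xP_k)$ when $x\to0$, with positive definite exponents $P_k$ that increase in the Loewner order. We study its condition number $\kappa_d(f)$, measured in the spectral norm with respect to the partial sums and in the worst case over the exponents. For Abel's kernel $e^{-t}$ we show that it has exact order $d^{3/4}/\sqrt{\log d}$. The exponent $3/4$ comes from a general law. For any continuous real $f$ on $(0,\infty)$ and any $0<\theta\le\pi$, we have $\kappa_d(f)\le d^{1-\theta/(2\pi)+o(1)}$ if and only if $f$ continues analytically to the sector $\abs{\arg z}<\theta$ with bounded variation along rays, uniformly in smaller sectors. Moreover $\kappa_d(f)=O(\sqrt d)$ if and only if $f$ is a difference of two bounded operator monotone functions. This is in turn equivalent to a dimension-free bound for the variation of $v^*f(P)v$ along Loewner chains, which gives a Jordan decomposition theorem for the Loewner order, with equality of norms. As applications, Abel's limit theorem holds in each finite dimension with a positive definite matrix in place of $x$, whereas with operator exponents on $\ell^2$ it fails even for scalar series.
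\end{abstract}

\subjclass{15A16, 26A45, 40G10, 47A56, 47A63, 65F35}
\keywords{matrix series summability, Abelian means, condition number, Loewner order, operator monotone functions, bounded variation}

\maketitle

\section{Introduction}\label{sec:intro}

One of the first uses of summation by parts is the following inequality of Abel. If $f$ decreases from $1$ to $0$ on $(0,\infty)$, $0<\rho_0\le\rho_1\le\cdots$, and $x>0$, then
\begin{equation}\label{eq:abel}
\abs[\Big]{\sum_{k=0}^n a_kf(x\rho_k)}\le\max_{k\le n}\,\abs{a_0+\dots+a_k}.
\end{equation}
It explains why the methods of Abel, Lambert, and Riesz return the usual sum of a convergent series \cite{hardy}. It also says that they never amplify errors in the partial sums. Smoothness of $f$ plays no role: any $f$ vanishing at infinity satisfies \eqref{eq:abel} once the right-hand side is multiplied by the total variation of $f$.

Wang, Lee, and Lim \cite{WLL} proposed a noncommutative form of Abel's method, with matrix terms $A_k\in\mathbb{C}^{d\times d}$ and matrix exponents $0\prec P_0\prec P_1\prec\cdots$. With a general kernel $f$ in place of their $e^{-t}$, the sum assigned to $\sum_kA_k$ is
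\begin{equation}\label{eq:mean}
\lim_{x\to0^+}\sum_{k=0}^\infty A_kf(xP_k).
\end{equation}
They asked for the condition numbers of their summation methods, and whether $x$ may be replaced by a positive definite matrix \cite[Section~9]{WLL}. We address both questions for means of the form \eqref{eq:mean}.

Let $\kappa_d(f)$ be the best constant in the matrix version of \eqref{eq:abel} for the spectral norm. It is the absolute condition number of the mean with respect to the partial sums, in the worst case over the exponents. The four kernels below are all decreasing, so they all have $\kappa_1(f)=1$. As $d\to\infty$ we will find:
\begin{description}
\item[resolvent] $f(t)=1/(1+t)$ has $\kappa_d(f)\sim d^{1/2}$;
\item[Abel] $f(t)=e^{-t}$ has $\kappa_d(f)\asymp d^{3/4}/\sqrt{\log d}$;
\item[Lambert] $f(t)=t/(e^t-1)$ has $\kappa_d(f)=d^{3/4+o(1)}$;
\item[Riesz--Ces\`aro] $f(t)=\max(1-t,0)$ has $\kappa_d(f)=d^{1+o(1)}$.
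\end{description}
With commuting exponents none of them does worse than $\sqrt d$. What separates them is how far they continue into the complex plane. The main goal of this article is to prove this for every continuous real kernel, in a qualitative and a quantitative form.

\subsection*{Qualitative: a Jordan decomposition}

Let $V_d(f)$ be the largest total variation of $v^*f(P)v$, for a unit vector $v$, as $P$ runs through a Loewner-increasing chain of $d\times d$ positive definite matrices. Theorem~\ref{thm:jordan} states that
\begin{equation}\label{eq:introjordan}
\lim_{d\to\infty}V_d(f)=\lim_{d\to\infty}\frac{\kappa_d(f)}{\sqrt d}=\norm{\nu}
\qquad\text{if}\quad f(t)=c+\int_{(0,\infty)}\frac{s}{s+t}\,d\nu(s)
\end{equation}
for a finite signed measure $\nu$, and that both limits are infinite if there is no such $\nu$. So a continuous function has bounded variation in the Loewner order, uniformly in the dimension, exactly when it is a difference of two bounded operator monotone functions.

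Matrix functions of bounded variation were introduced by Dobsch \cite{Dobsch}, soon after Loewner's theorem \cite{Loewner}. He sought a characterization of the differences of monotone matrix functions of a fixed order, and Vasudeva \cite{Vasudeva} described the functions that are such differences on every compact subinterval. At a fixed order $d\ge2$, bounded variation is not enough. The Riesz--Ces\`aro kernel has $V_d(f)<\infty$ for every $d$, yet it has a corner, while monotone functions of order two are $C^1$. By \eqref{eq:introjordan}, Jordan's theorem is restored when all orders are considered together.

\subsection*{Quantitative: the sector law}

Loewner's theorem turns an order property into analytic continuation to the plane slit along $(-\infty,0]$. We will see that the continuation survives when the variation is allowed to grow like a power $d^\gamma$ with $\gamma<1$, and that $\gamma$ determines the angle that is lost. By Theorem~\ref{thm:sector}, for $0<\theta\le\pi$ each of the bounds
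\[
V_d(f)\le d^{1-\theta/\pi+o(1)},\qquad \kappa_d(f)\le d^{1-\theta/(2\pi)+o(1)}
\]
holds if and only if $f$ continues analytically to $\abs{\arg z}<\theta$ with bounded variation along rays, uniformly in smaller sectors. The Abel and Lambert kernels have $\theta=\pi/2$, which accounts for $3/4$.

The upper bounds, in Section~\ref{sec:upper}, come from interpolating between monotonicity and a trace identity. For the lower bounds we find a few Loewner inequalities that, applied in succession, almost restore the spectral measure of $v$. Such a cycle can be repeated many times, at a cost of about one dimension per repetition. Section~\ref{sec:jordan} obtains cycles by duality, and Section~\ref{sec:lower} constructs an explicit one. Section~\ref{sec:cond} deduces the condition numbers.

Section~\ref{sec:reg} returns to Abel's limit theorem. In finite dimensions it holds with a matrix parameter. On $\ell^2$ it holds for real scalar series whose remainders are $O(n^{-\gamma})$ with $\gamma>1/2$, and it can fail for any $\gamma<1/2$.

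\section{Conventions and notations}\label{sec:notations}

We write $\norm{\,\cdot\,}$ for the Euclidean norm of a vector, the spectral norm of a matrix, and the total variation norm of a measure. The Frobenius norm is $\norm{\,\cdot\,}_\Fr$, and $A\preceq B$ means that $B-A$ is positive semidefinite. The Fourier transform is $\widehat\phi(\xi)=\int\phi(u)e^{-i\xi u}\,du$. In estimates, $c$ and $C$ are positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

A \emph{kernel} is a continuous function $f:(0,\infty)\to\mathbb{R}$. It is \emph{normalized} if $f(0^+)=1$ and $f(\infty)=0$. We always set $F(u)\coloneqq f(e^u)$. A \emph{chain} is a finite sequence $0\prec P_0\preceq\dots\preceq P_n$, and along a chain we write $\Delta_kf\coloneqq f(P_{k-1})-f(P_k)$.

\begin{definition}\label{def:main}
For a continuous $f:(0,\infty)\to\mathbb{C}$, let
\[
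V_d(f)\coloneqq\sup\sum_{k=1}^n\abs{v^*(\Delta_kf)v},\qquad
\kappa_d(f)\coloneqq\sup\sum_{k=1}^n\norm{(\Delta_kf)v},
\]
with suprema over all chains in $\mathbb{C}^{d\times d}$, of any length, and all unit vectors $v\in\mathbb{C}^d$.
\end{definition}

By continuity, strictly increasing chains give the same suprema. Both quantities are seminorms with values in $[0,\infty]$, vanish on constants, and are nondecreasing in $d$. We have $V_d\le\kappa_d$, and $V_1=\kappa_1$ is the usual total variation.

\begin{lemma}[Condition numbers]\label{lem:cond}
For a normalized kernel $f$, the number $\kappa_d(f)$ is the least $\kappa$ such that
\[
\norm[\Big]{\sum_{k=0}^nA_kf(P_k)}\le\kappa\max_{k\le n}\,\norm{S_k},\qquad S_k\coloneqq A_0+\dots+A_k,
\]
for all chains and all $A_0,\dots,A_n$ in $\mathbb{C}^{d\times d}$. If the $A_k$ are restricted to real multiples of $I$, the least constant is $V_d(f)$.
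\end{lemma}
\begin{proof}
The sum equals $\sum_{k=1}^nS_{k-1}\Delta_kf+S_nf(P_n)$, and the last term is the limit of $S_n\Delta_{n+1}f$ with $P_{n+1}=\rho I$ and $\rho\to\infty$. This gives both upper bounds, since in the second case the sum is Hermitian. For the converse take $S_n=0$. Let $S_{k-1}$ be a unitary matrix that sends $(\Delta_kf)v$ to a nonnegative multiple of $v$, or in the second case $\pm I$ according to the sign of $v^*(\Delta_kf)v$.
\end{proof}

If all $\Delta_kf$ are positive semidefinite, then $\norm{(\Delta_kf)v}^2\le\tr(\Delta_kf)\,v^*(\Delta_kf)v$. The Cauchy--Schwarz inequality then gives the bound $\sqrt d$ mentioned above for commuting exponents.

For $s\in\mathbb{C}\setminus(-\infty,0]$ let
\[
r_s(t)\coloneqq\frac{s}{s+t}.
\]
A function $g$ is \emph{operator monotone} if $A\preceq B$ implies $g(A)\preceq g(B)$ for Hermitian matrices of every size with spectra in its domain. We use Loewner's theorem \cite{Loewner,Simon} in the following form: a bounded $g:(0,\infty)\to\mathbb{R}$ is operator monotone if and only if $g=g(0^+)+\int_{(0,\infty)}(1-r_s)\,d\nu(s)$ for a finite positive measure $\nu$. Accordingly we set
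\[
\norm{f}_\St\coloneqq\norm{\nu}\qquad\text{if}\quad f=\text{constant}+\int_{(0,\infty)}r_s\,d\nu(s)
\]
for a finite signed measure $\nu$, which is unique by Stieltjes inversion. If there is no such measure, then $\norm{f}_\St\coloneqq\infty$. Thus $\norm{f}_\St<\infty$ if and only if $f$ is a difference of two bounded operator monotone functions.

\section{Upper bounds}\label{sec:upper}

We first bound the resolvents $r_s$, and then write other kernels as averages of them. The interpolation step below is Hirschman's refinement \cite{Hirschman} of the three lines theorem.

\begin{proposition}[Variation of resolvents]\label{prop:res}
If $s>0$, then $V_d(r_s)\le1$ and $\kappa_d(r_s)\le\sqrt d$. If $\arg s=\alpha\in(-\pi,\pi)$, then
\[
V_d(r_s)\le\frac{\pi^2}{\cos(\alpha/2)}\,d^{\abs{\alpha}/\pi},\qquad
\kappa_d(r_s)\le\frac{\pi^2}{\cos(\alpha/2)}\,d^{1/2+\abs{\alpha}/(2\pi)}.
\]
\end{proposition}
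\begin{proof}
Fix a chain and a unit vector $v$. Join consecutive matrices by segments to get a path $P=P(x)$, $0\le x\le n$, with derivative $H\succeq0$. For continuous $\psi\in L^2(0,\infty)$ let
\[
Q(\psi)\coloneqq\int_0^n\norm{H^{1/2}\psi(P)v}^2\,dx,\qquad
T(\psi)\coloneqq\int_0^n\tr\bigl(H\abs{\psi}^2(P)\bigr)\,dx.
\]
The second integrand equals $\norm{H^{1/2}\psi(P)}_\Fr^2=\norm{\psi(P)H^{1/2}}_\Fr^2$. It is also the derivative of $\tr\Psi(P)$, where $\Psi(t)=\int_0^t\abs{\psi}^2$. Hence
\begin{equation}\label{eq:trace}
Q(\psi)\le T(\psi)\le d\norm{\psi}_2^2.
\end{equation}
Let $k_s(t)\coloneqq\sqrt s/(s+t)$. Then $\frac{d}{dx}r_s(P)=-k_s(P)Hk_s(P)$, so by Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
\sum_{k}\abs{v^*(\Delta_kr_s)v}\le\sqrt{Q(k_{\bar s})Q(k_s)},\qquad
\sum_k\norm{(\Delta_kr_s)v}\le\sqrt{T(k_s)Q(k_s)}.
\end{equation}
For $s>0$ we have $\norm{k_s}_2=1$ and $Q(k_s)=v^*(r_s(P_0)-r_s(P_n))v\le1$. This proves the first claim. In general $\norm{k_s}_2^2=\alpha/\sin\alpha\le\pi/(2\cos(\alpha/2))$. By \eqref{eq:trace} and \eqref{eq:CS}, it remains to show that
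\begin{equation}\label{eq:Q}
Q(k_s)\le\frac{\pi^2}{\cos(\alpha/2)}\,d^{\abs{\alpha}/\pi}.
\end{equation}

We take $\alpha>0$, as the other case is symmetric. Since $Q^{1/2}$ is a seminorm, there is a linear functional $\ell$ with $\abs{\ell}\le Q^{1/2}$ and $\ell(k_s)=Q(k_s)^{1/2}$. By \eqref{eq:trace}, $\ell(\psi)=\int_0^\infty\psi g$ for some $g$ with $\norm{g}_2^2\le d$. The function
\[
G(\zeta)\coloneqq\ell(k_{e^\zeta})=\int_{\mathbb{R}}\frac{e^{u/2}g(e^u)}{2\cosh((\zeta-u)/2)}\,du
\]
is holomorphic for $\abs{\im\zeta}<\pi$ and bounded in smaller strips, and $\abs{G}\le1$ on $\mathbb{R}$. Let $\alpha<\beta<\pi$. On the line $\im\zeta=\beta$ the convolution above has Fourier multiplier $\pi e^{-\beta\xi}/\cosh\pi\xi\le2\pi$. Therefore $\int\abs{G(u+i\beta)}^2\,du\le4\pi^2d$.

In the strip $0<\im\zeta<\beta$, the harmonic measure of the point $\log s$ gives the upper edge mass $\alpha/\beta$, with density
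\[
\frac{1}{2\beta}\,\frac{\sin(\pi\alpha/\beta)}{\cosh(\pi(u-\log\abs{s})/\beta)+\cos(\pi\alpha/\beta)}\le\frac1{2\beta}\tan\frac{\pi\alpha}{2\beta}.
\]
The subharmonicity of $\log\abs{G}^2$ and Jensen's inequality now give
\[
Q(k_s)=\abs{G(\log s)}^2\le\Bigl(\frac{2\pi^2d}{\alpha}\tan\frac{\pi\alpha}{2\beta}\Bigr)^{\alpha/\beta}.
\]
Letting $\beta\to\pi$ and using $\sin(\alpha/2)\le\alpha/2$, we obtain \eqref{eq:Q}.
\end{proof}

\begin{definition}
For $0<\theta\le\pi$, let $\mathcal{B}_\theta$ be the set of kernels that extend holomorphically to the sector $\abs{\arg z}<\theta$ and satisfy
\[
\sup_{\abs{\beta}\le\vartheta}\int_0^\infty\abs{f'(\rho e^{i\beta})}\,d\rho<\infty\qquad\text{for every }0<\vartheta<\theta.
\]
\end{definition}
The integral here is the $L^1$ norm of $F'$ on the line $\im\zeta=\beta$.

\begin{lemma}\label{lem:rep}
If $f\in\mathcal{B}_\theta$ and $\pi-\theta<\alpha<\pi$, then there is $w\in L^1(\mathbb{R})$ with
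\[
f=\text{constant}+\frac12\int_{\mathbb{R}}\bigl(r_{e^{a+i\alpha}}+r_{e^{a-i\alpha}}\bigr)w(a)\,da.
\]
\end{lemma}
\begin{proof}
Choose $\pi-\alpha<\vartheta<\theta$. By the mean value property, $F'$ tends to $0$ at both ends of the strip $\abs{\im\zeta}\le\vartheta$. Shifting contours shows that the integrable function $\frac12(F'(\cdot+i\vartheta)+F'(\cdot-i\vartheta))$ has Fourier transform $\widehat{F'}(\xi)\cosh\vartheta\xi$. Since $\alpha+\vartheta>\pi$, the function $\sinh\pi\xi/(\pi\xi\cosh\alpha\xi\cosh\vartheta\xi)$ is in the Schwartz class. Hence there is $w\in L^1$ with
\[
\widehat{F'}(\xi)=-\widehat w(\xi)\,\frac{\pi\xi\cosh\alpha\xi}{\sinh\pi\xi}.
\]
The function $J(u)=1/(4\cosh^2(u/2))$ has Fourier transform $\pi\xi/\sinh\pi\xi$. So $F'=-\frac12w*(J(\cdot-i\alpha)+J(\cdot+i\alpha))$. As $\frac{d}{du}r_{e^\zeta}(e^u)=-J(u-\zeta)$, integration in $u$ completes the proof.
\end{proof}

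\section{Jordan decomposition in the Loewner order}\label{sec:jordan}

\subsection{Assembling chains}

For a Hermitian matrix $A$ and a vector $v$, let $m_A$ be the measure that counts the eigenvalues of $A$ with multiplicity. Let $\mu_{A,v}$ be the spectral measure, so that $\int g\,d\mu_{A,v}=v^*g(A)v$. These two measures determine the pair $(A,v)$ up to unitary equivalence.

A \emph{step} is a triple $(A,B,v)$ with $A\preceq B$, and its \emph{displacement} is $\mu_{B,v}-\mu_{A,v}$. We think of a step as drawing $m_A$ and $\mu_{A,v}$ from two stocks and returning $m_B$ and $\mu_{B,v}$. Any list of steps that never overdraws the stocks can be realized by one increasing sequence and one vector.

\begin{lemma}[Assembly]\label{lem:glue}
Let $(A_k,B_k,v_k)$, $k=1,\dots,n$, be steps of arbitrary sizes. Let $m_0$ and $\mu_0$ be finitely supported positive measures, with $m_0$ integer-valued, and put
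\[
m_k\coloneqq m_{k-1}-m_{A_k}+m_{B_k},\qquad\mu_k\coloneqq\mu_{k-1}-\mu_{A_k,v_k}+\mu_{B_k,v_k}.
\]
Suppose that $m_{k-1}\ge m_{A_k}$ and $\mu_{k-1}\ge\mu_{A_k,v_k}$ for all $k$, and let $E$ be a finite set supporting all $m_k$ and $\mu_k$. Then there are Hermitian matrices $P_0\preceq\dots\preceq P_n$ of size $\norm{m_0}+\#E$ with spectra in $E$, and a vector $v$ with $\norm{v}^2=\norm{\mu_0}$, such that for every $k$ and every function $g$ on $E$,
\begin{align*}
v^*(g(P_k)-g(P_{k-1}))v&=v_k^*(g(B_k)-g(A_k))v_k,\\
\norm{(g(P_k)-g(P_{k-1}))v}&=\norm{(g(B_k)-g(A_k))v_k}.
\end{align*}
\end{lemma}
\begin{proof}
Let $D_k$ be diagonal with $m_{D_k}=m_{k-1}-m_{A_k}+\sum_{x\in E}\delta_x$. Every point of $E$ is an eigenvalue of $D_k$, so there is $v_k'$ with $\mu_{D_k,v_k'}=\mu_{k-1}-\mu_{A_k,v_k}$. Replace the $k$th step by $(A_k\oplus D_k,B_k\oplus D_k,v_k\oplus v_k')$. This does not change the right-hand sides above.

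The pairs $(B_k\oplus D_k,v_k\oplus v_k')$ and $(A_{k+1}\oplus D_{k+1},v_{k+1}\oplus v_{k+1}')$ both have counting measure $m_k+\sum_{x\in E}\delta_x$ and spectral measure $\mu_k$. So we may conjugate the steps by unitary matrices, one after another, until each begins with the pair on which the previous one ends.
\end{proof}

\subsection{Available steps}

For the rest of this section we pass from $(0,\infty)$ to $[0,1]$ by $x=t/(1+t)$, and all steps satisfy $0\preceq A\preceq B\preceq I$. The function $1-r_s$ becomes
\[
p_s(x)\coloneqq\frac{x}{s+(1-s)x},\qquad0<s<\infty.
\]
Let $p_0$ and $p_\infty$ be the indicator functions of $(0,1]$ and $\{1\}$. Then $s\mapsto p_s(x)$ is continuous on $[0,\infty]$ for each $x\in[0,1]$. Let $\mathcal{M}$ be the space of finitely supported real measures $\sigma$ on $[0,1]$ with $\sigma([0,1])=0$. We write $\sigma(g)=\int g\,d\sigma$ and $\omega\coloneqq\delta_1-\delta_0$, so that $\omega(p_s)=1$ for all $s$.

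The next lemma is closely related to Ameur's theorem that Hilbert couples have the exact $K$-property \cite{Ameur}, \cite[Theorem~2.1]{Ameur2}. The version we need follows quickly from Loewner's theorem.

\begin{lemma}\label{lem:cone}
If $\sigma\in\mathcal{M}$ and $\sigma(p_s)>0$ for all $s\in[0,\infty]$, then $\sigma$ is the displacement of a step.
\end{lemma}
\begin{proof}
Displacements form a convex cone $\mathcal{K}\subseteq\mathcal{M}$, as we may take direct sums and rescale $v$. Steps of size one show that $\omega\pm(\delta_x-\delta_0)\in\mathcal{K}$ for all $x$, so $\omega$ is an internal point of $\mathcal{K}$. Suppose $\sigma\notin\mathcal{K}$. Two disjoint convex sets, one with an internal point, can be separated by a nonzero linear functional \cite[Theorem~V.1.12]{DS}. So there is $\ell\ne0$ with $\ell\ge0$ on $\mathcal{K}$ and $\ell(\sigma)\le0$.

Put $p(x)\coloneqq\ell(\delta_x-\delta_0)$, so that $\ell(\eta)=\eta(p)$ for $\eta\in\mathcal{M}$. Then $p$ is operator monotone on $[0,1]$ and $p(0)=0$. By Loewner's theorem, $p=\int_{[0,\infty]}p_s\,d\nu(s)$ for a finite positive measure $\nu\ne0$, whose atoms at $0$ and $\infty$ are the jumps of $p$ at the endpoints. Hence $\ell(\sigma)=\int\sigma(p_s)\,d\nu(s)>0$, a contradiction.
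\end{proof}

Lemma~\ref{lem:cone} gives no control of the size of the step. To bound $\kappa_d$ from below we also need a step that is cheap to repeat.

\begin{lemma}\label{lem:rankone}
Let $\sigma\in\mathcal{M}$ with $\max_s\abs{\sigma(p_s)}<1$. There is a step $(A,B,v)$ of size at least two such that $B-A$ has rank one, $0$ is an eigenvalue of $A$, $1$ is an eigenvalue of $B$, and
\[
\norm{(g(B)-g(A))v}\ge\abs{\sigma(g)},\qquad v^*(p_s(B)-p_s(A))v<1
\]
for all $g:[0,1]\to\mathbb{R}$ and all $s\in[0,\infty]$.
\end{lemma}
\begin{proof}
Write $\sigma=\sum_{j=1}^n\sigma_j(\delta_{x_j}-\delta_0)$ with $n\ge2$ and $0<x_1<\dots<x_n=1$, allowing $\sigma_j=0$. Let $w$ be a unit vector with positive entries and $w_n>\max_s\abs{\sigma(p_s)}$. Put
\[
B\coloneqq\diag(x_1,\dots,x_n),\qquad A\coloneqq B-\frac{Bww^*B}{w^*Bw},\qquad v_j\coloneqq\frac{\sigma_j}{w_j}.
\]
Then $0\preceq A\preceq B$ and $Aw=0$. Hence $w^*(g(B)-g(A))v=\sigma(g)$, which gives the first inequality. For $0<s<\infty$ the matrix
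\[
R\coloneqq p_s(B)-p_s(A)=s\,(sI+(1-s)B)^{-1}(B-A)(sI+(1-s)A)^{-1}
\]
is Hermitian of rank one, and $w^*Rw=w^*p_s(B)w\ge w_n^2$. Therefore
\[
v^*Rv=\frac{\abs{w^*Rv}^2}{w^*Rw}\le\frac{\sigma(p_s)^2}{w_n^2}.
\]
This bound extends to $s=0$ and $s=\infty$ by continuity, and it is less than $1$.
\end{proof}

\subsection{The decomposition}

In the following proof an auxiliary stock is borrowed and returned many times, so that its size ceases to matter. The same idea underlies catalysis in majorization \cite{JP}.

\begin{theorem}[Jordan decomposition]\label{thm:jordan}
For every kernel $f$ we have $V_d(f)\le\norm{f}_\St$ and $\kappa_d(f)\le\sqrt d\,\norm{f}_\St$, and
\[
\lim_{d\to\infty}V_d(f)=\lim_{d\to\infty}\frac{\kappa_d(f)}{\sqrt d}=\norm{f}_\St\in[0,\infty].
\]
In particular, the following are equivalent:
\begin{enumerate}[\normalfont(i)]
\item $V_d(f)=O(1)$;
\item $\kappa_d(f)=O(\sqrt d)$;
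\item $f$ is a difference of two bounded operator monotone functions.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from Proposition~\ref{prop:res}. Let $\gamma$ be either $\lim_dV_d(f)$ or $\liminf_d\kappa_d(f)/\sqrt d$. We must show that $\norm{f}_\St\le\gamma$, and may assume $\gamma<\infty$. Then $f$ has bounded variation, so $g(x)\coloneqq f(x/(1-x))$ extends continuously to $[0,1]$. The map $P\mapsto P(I+P)^{-1}$ is an order isomorphism onto the matrices strictly between $0$ and $I$. By continuity, we may therefore compute $V_d(f)$ and $\kappa_d(f)$ from $g$ and increasing sequences with spectra in $[0,1]$. We claim that
\begin{equation}\label{eq:dual}
\abs{\sigma(g)}\le\gamma\qquad\text{whenever }\sigma\in\mathcal{M}\text{ and }\max_s\abs{\sigma(p_s)}<1.
\end{equation}
Below, $N\to\infty$ with $\sigma$ fixed.

Suppose first that $\gamma=\lim_dV_d(f)$. By Lemma~\ref{lem:cone} there are steps $(A_\pm,B_\pm,v_\pm)$ with displacements $\omega\pm\sigma$. Perform them alternately, $N$ times each, starting from
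\[
m_0=Nm_{A_+}+Nm_{A_-},\qquad\mu_0=2N\delta_0+\mu_{A_+,v_+}+\mu_{A_-,v_-}.
\]
Each round changes the second stock by $2\omega$, so neither stock is overdrawn. Lemma~\ref{lem:glue} gives
\[
2N\abs{\sigma(g)}\le N\abs{(\omega+\sigma)(g)}+N\abs{(\omega-\sigma)(g)}\le\gamma\norm{\mu_0}=\gamma\,(2N+O(1)),
\]
and \eqref{eq:dual} follows.

Now suppose that $\gamma=\liminf_d\kappa_d(f)/\sqrt d$. We use three steps.
\begin{itemize}
\item $\mathsf{X}=(A,B,v)$ is the step of Lemma~\ref{lem:rankone}. Let $\eta$ be its displacement.
\item The eigenvalues of $A$ and $B$ interlace, say $0=\alpha_1\le\beta_1\le\alpha_2\le\dots\le\alpha_n\le\beta_n=1$. Let $\mathsf{Y}=(\diag(\beta_1,\dots,\beta_{n-1}),\diag(\alpha_2,\dots,\alpha_n),0)$.
\item Since $\eta(p_s)<1$ for all $s$, Lemma~\ref{lem:cone} gives a step $(A',B',v')$ with displacement $\omega-\eta$. Let $\mathsf{Z}=(A',B',\sqrt Nv')$.
\end{itemize}
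A round consists of $N$ repetitions of the pair $\mathsf{X},\mathsf{Y}$, followed by one $\mathsf{Z}$. Perform $N$ rounds, starting from
\[
m_0=N^2\delta_0+m_A+Nm_{A'},\qquad\mu_0=N^2\delta_0+N\mu_{A,v}+N\mu_{A',v'}.
\]
Each $\mathsf{Y}$ draws only eigenvalues returned by the preceding $\mathsf{X}$, and together they change the first stock by $\omega$. The term $Nm_{A'}$ pays for all the steps $\mathsf{Z}$. Each round changes the second stock by $N\omega$, so each round starts with at least $N\mu_{A,v}+N\mu_{A',v'}$. Thus neither stock is overdrawn.

The set $E$ does not depend on $N$, so Lemma~\ref{lem:glue} yields matrices of size $d_N=N^2+O(N)$ and a vector of norm $N+O(1)$. Counting only the $N^2$ steps $\mathsf{X}$, we get
\[
N^2\abs{\sigma(g)}\le(N+O(1))\,\kappa_{d_N}(f).
\]
Since $\kappa_d(f)$ is nondecreasing in $d$ and $d_{N+1}/d_N\to1$, this proves \eqref{eq:dual}.

By \eqref{eq:dual}, sending the function $s\mapsto\sigma(p_s)$ to $\sigma(g)$ defines a linear functional of norm at most $\gamma$ on a subspace of $C[0,\infty]$. By the Hahn--Banach and Riesz theorems, it is given by a signed measure $\nu$ with $\norm{\nu}\le\gamma$. Taking $\sigma=\delta_x-\delta_0$, we find $g(x)=g(0)+\int_{[0,\infty]}p_s(x)\,d\nu(s)$. As $p_0$ and $p_\infty$ are constant on $(0,1)$, it follows that $\norm{f}_\St\le\gamma$.
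\end{proof}

\section{Lower bounds}\label{sec:lower}

To get rates we need an explicit cycle. Given a large $\tau$, we will make $v^*P^{i\tau}v$ oscillate with amplitude of order one about $e^{\pi\tau}$ times, in dimension at most $e^{\pi\tau}$. Throughout this section $\tau$ exceeds a sufficiently large absolute constant.

\subsection{A step with geometric spectrum}

Let $h\coloneqq\pi/\tau$, and let $K$ be the least even integer with $Kh\ge2\log\tau$. For integers $\abs{j}\le K$ put
\[
x_j\coloneqq e^{jh},\qquad y_j\coloneqq\sqrt{x_j},\qquad c_j\coloneqq\prod_{k\ne j}\frac{y_j+y_k}{\abs{y_j-y_k}}=\prod_{k\ne j}\coth\frac{\abs{j-k}h}{4},
\]
where the products are over $\abs{k}\le K$. Note that $x_{-j}=1/x_j$ and $c_{-j}=c_j$. Geometric nodes and the polynomial $R$ below come from Newman's rational approximation of $\abs{x}$ \cite{Newman}. Realizing interlacing spectra by a rank-one perturbation is a classical device, which we use in the form given by Hein\"avaara \cite[Lemma~3.3]{Heinavaara}.

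\begin{lemma}\label{lem:newman}
There are real symmetric matrices $0\preceq A_0\preceq B_0$ of size $K+1$, with simple eigenvalues, and a real vector $v$ such that
\[
\mu_{A_0,v}=\delta_0+\sum_{j\text{ odd}}c_j\delta_{x_j},\qquad\mu_{B_0,v}=\sum_{j\text{ even}}c_j\delta_{x_j}.
\]
\end{lemma}
\begin{proof}
Let $a(z)\coloneqq z\prod_{j\text{ odd}}(z-x_j)$ and $b(z)\coloneqq\prod_{j\text{ even}}(z-x_j)$, and let $A_0$ be diagonal with characteristic polynomial $a$. The zeros of $a$ and $b$ interlace strictly, starting with a zero of $a$, so all residues of $b/a$ are negative. Hence $b(z)/a(z)=1-w^\tp(zI-A_0)^{-1}w$ for a real vector $w$ with no zero entry. The matrix $B_0\coloneqq A_0+ww^\tp$ has characteristic polynomial $b$.

Let $R(y)\coloneqq\prod_j(y_j+y)$, and define a polynomial $U$ of degree at most $K$ by $U(y^2)=\frac12(R(y)+R(-y))$. By partial fractions there is a real $v$ with $w^\tp(zI-A_0)^{-1}v=U(z)/a(z)$. The Sherman--Morrison formula gives
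\[
v^\tp\bigl((zI-B_0)^{-1}-(zI-A_0)^{-1}\bigr)v=\frac{U(z)^2}{a(z)b(z)}=\frac{U(z)^2}{z\prod_j(z-x_j)}.
\]
We have $U(0)^2=\prod_jx_j$ and $U(x_j)=y_j\prod_{k\ne j}(y_j+y_k)$. So the residue at $0$ is $-1$, and the residue at $x_j$ is $\prod_{k\ne j}(y_j+y_k)/(y_j-y_k)=(-1)^jc_j$. The spectra of $A_0$ and $B_0$ are disjoint, so these residues determine both spectral measures.
\end{proof}

The unit mass at $0$ is what a cycle will consume. It is exponentially small compared with the mass that oscillates.

\begin{lemma}\label{lem:weights}
The number $M\coloneqq\norm{v}^2$ satisfies $M\ge ce^{\pi\tau}$ and $\sum_jc_j(jh)^2\le CM$.
\end{lemma}
\begin{proof}
With $q\coloneqq e^{-h/2}$ we have
\[
c_j=\Pi^2\exp(-E_{K+j}-E_{K-j}),\qquad\Pi\coloneqq\prod_{k\ge1}\frac{1+q^k}{1-q^k},\qquad E_l\coloneqq\sum_{k>l}\log\frac{1+q^k}{1-q^k}.
\]
Each term of $E_l$ is at least $2q^k$, and is at most $3q^k$ if $q^k\le1/2$. Also
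\[
\sum_{k>K\pm j}q^k=\frac{q^{K+1}}{1-q}\,e^{\mp jh/2},\qquad\lim_{\tau\to\infty}\frac{q^{K+1}}{1-q}=\frac2\pi\in\Bigl(\frac12,\frac23\Bigr).
\]
So $E_{K\pm j}\ge e^{\mp jh/2}$ for all $j$, and $E_{K\pm j}\le2\sqrt e$ when $\abs{j}h\le1$. Thus $c_j\le\Pi^2\exp(-e^{\abs{j}h/2})$ always, and $c_j\ge e^{-7}\Pi^2$ when $\abs{j}h\le1$. It follows that
\[
2M-1=\sum_jc_j\ge\frac{c\,\Pi^2}{h},\qquad\sum_jc_j(jh)^2\le\frac{C\,\Pi^2}{h}.
\]
By Gauss's identity \cite[Corollary~2.10]{Andrews} and Poisson summation,
\[
\frac1\Pi=\sum_{n\in\mathbb{Z}}(-1)^nq^{n^2}=\sqrt{\frac{2\pi}{h}}\sum_{n\in\mathbb{Z}}e^{-2\pi^2(n+1/2)^2/h}\sim2\sqrt{\frac{2\pi}h}\,e^{-\pi^2/(2h)}.
\]
Hence $\Pi^2/h\sim e^{\pi\tau}/(8\pi)$.
\end{proof}

\subsection{The cycle}

Let $\varepsilon\coloneqq\tau^{-4}$ and $\varphi(t)\coloneqq(t+\varepsilon)/(1+\varepsilon t)$. This function is operator monotone on $[0,\infty)$ and satisfies $\varphi(1/t)=1/\varphi(t)$. Put
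\[
A\coloneqq\varphi(A_0),\qquad B\coloneqq\varphi(B_0),\qquad\tilde v\coloneqq v/\sqrt M,\qquad\Lambda\coloneqq8\log\tau.
\]

\begin{proposition}\label{prop:cycle}
Let $f$ be a kernel, $d\ge e^{\pi\tau}$, and $D(u)\coloneqq(f(e^uB)-f(e^uA))\tilde v$. For every $u\in\mathbb{R}$,
\[
\sum_{l\in\mathbb{Z}}\abs{\tilde v^*D(u+l\Lambda)}\le Ce^{-\pi\tau}V_d(f),\qquad
\sum_{l\in\mathbb{Z}}\norm{D(u+l\Lambda)}\le Ce^{-\pi\tau}\kappa_d(f).
\]
\end{proposition}
\begin{proof}
Both $(A,B,v)$ and $(B^{-1},A^{-1},v)$ are steps. By the symmetry $j\mapsto-j$,
\[
m_{B^{-1}}=m_B,\qquad\mu_{B^{-1},v}=\mu_{B,v},\qquad m_{A^{-1}}-m_A=\mu_{A^{-1},v}-\mu_{A,v}=\delta_{1/\varepsilon}-\delta_\varepsilon.
\]
So the second step draws exactly what the first returns, and together they change each stock by $\delta_{1/\varepsilon}-\delta_\varepsilon$. Perform them alternately, $N\coloneqq\lfloor e^{\pi\tau}/2\rfloor$ times each, starting from $m_0=m_A+N\delta_\varepsilon$ and $\mu_0=\mu_{A,v}+N\delta_\varepsilon$. Lemma~\ref{lem:glue} gives a chain with spectra in $[\varepsilon,1/\varepsilon]$ and a vector of squared norm $M+N$. The dimension is $N+3K+4$, which is at most $d$ because $K=O(\tau\log\tau)$.

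Since $e^\Lambda=\varepsilon^{-2}$, the multiples of this chain by $e^{u+l\Lambda}$, for consecutive $l$ in any finite range, concatenate to a single chain. Counting only the copies of the first step, we obtain
\[
NM\sum_l\abs{\tilde v^*D(u+l\Lambda)}\le(M+N)V_d(f),\qquad N\sqrt M\sum_l\norm{D(u+l\Lambda)}\le\sqrt{M+N}\,\kappa_d(f).
\]
The result follows, as $M\ge ce^{\pi\tau}$ and $N\asymp e^{\pi\tau}$.
\end{proof}

\begin{lemma}\label{lem:detect}
There is an absolute constant $C_0$ such that $\norm{(\log A)\tilde v}+\norm{(\log B)\tilde v}\le C_0$. Moreover,
\[
\abs{\tilde v^*(B^{i\tau}-A^{i\tau})\tilde v}\ge1,\qquad\norm{(B^{i\tau/2}-A^{i\tau/2})\tilde v}\ge\tfrac12.
\]
\end{lemma}
\begin{proof}
We have $\abs{\log\varphi(x_j)-jh}\le\varepsilon x_K\le2\tau^{-2}$ and $(\log\varepsilon)^2\le M$. So the first bound follows from Lemma~\ref{lem:weights}. Also $\varphi(x_j)^{i\tau}=(-1)^j+O(1/\tau)$ uniformly in $j$. Hence $\tilde v^*B^{i\tau}\tilde v\to1$ and $\tilde v^*A^{i\tau}\tilde v\to-1$ as $\tau\to\infty$, which gives the second bound. Finally, let $a=A^{i\tau/2}\tilde v$ and $b=B^{i\tau/2}\tilde v$. Since $A$, $B$, $\tilde v$ are real, $\tilde v^*(B^{i\tau}-A^{i\tau})\tilde v=(b+a)^\tp(b-a)$. The modulus of this number is at most $2\norm{b-a}$.
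\end{proof}

\subsection{From cycles to Fourier decay}

Fix an even $\chi\in C_c^\infty(\mathbb{R})$, supported in $\abs{\xi}\le1/(4C_0)$, with $\chi\ge0$, $\chi(0)>0$, and $\int\chi=1$. Let $\phi_\xi$ be the function with $\widehat{\phi_\xi}=\chi(\cdot-\xi)$. For a kernel $f$ of bounded variation, the part of $F$ with frequencies near $\xi$ is
\[
F_\xi\coloneqq F*\phi_\xi.
\]

\begin{theorem}[Fourier decay from conditioning]\label{thm:decay}
There is an absolute constant $\xi_0$ such that for every kernel $f$ of bounded variation and every $\xi\ge\xi_0$,
\[
\norm{F_\xi}_\infty+\frac{\norm{F_\xi}_1}{\log\xi}\le
\begin{cases}
Ce^{-\pi\xi}\,V_d(f)&\text{if }d\ge e^{\pi\xi},\\
Ce^{-2\pi\xi}\,\kappa_d(f)&\text{if }d\ge e^{2\pi\xi}.
\end{cases}
\]
\end{theorem}
\begin{proof}
For the first bound take $\tau=\xi$ and $w=\tilde v$. For the second take $\tau=2\xi$, and let $w$ be the unit vector in the direction of $(B^{i\xi}-A^{i\xi})\tilde v$. By the spectral theorem there are finitely many $\gamma_j\in\mathbb{C}$ and $u_j\in\mathbb{R}$ such that
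\[
w^*D(u)=\sum_j\gamma_jF(u+u_j),\qquad\Theta(y)\coloneqq w^*(B^{iy}-A^{iy})\tilde v=\sum_j\gamma_je^{iyu_j}.
\]
By Lemma~\ref{lem:detect}, $\abs{\Theta(\xi)}\ge1/2$ and $\abs{\Theta'}\le C_0$ on $\mathbb{R}$. So $\abs{\Theta}\ge1/4$ on the support of $\chi(\cdot-\xi)$. Define $\psi$ by $\widehat\psi=\chi(\cdot-\xi)/\Theta$. Then
\[
F_\xi=(w^*D)*\psi,\qquad\norm{\psi}_1\le C\bigl(\norm{\widehat\psi}_2+\norm{(\widehat\psi)'}_2\bigr)\le C.
\]
One term of the sum in Proposition~\ref{prop:cycle} bounds $\norm{w^*D}_\infty$. Integrating the whole sum over $0\le u\le\Lambda$ bounds $\norm{w^*D}_1/\Lambda$. Young's inequality completes the proof.
\end{proof}

To evaluate $F_\xi$ we use the Mellin--Stieltjes transform $\widetilde f(y)\coloneqq\int_0^\infty t^{-iy}\,df(t)$, which is the Fourier transform of the measure $dF$. For large $\xi$, integration by parts gives
\begin{equation}\label{eq:mellin}
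\widehat{F_\xi}(y)=\frac{\widetilde f(y)}{iy}\,\chi(y-\xi),\qquad\text{and so}\qquad\abs{\widetilde f(\xi)}\le C\xi\norm{F_\xi}_1.
\end{equation}

\section{Condition numbers}\label{sec:cond}

\subsection{The sector law}

\begin{theorem}[Quantitative Loewner theorem]\label{thm:sector}
For a kernel $f$ and $0<\theta\le\pi$, the following are equivalent:
\begin{enumerate}[\normalfont(i)]
\item $f\in\mathcal{B}_\theta$;\label{it:B}
\item $V_d(f)=O(d^{1-\vartheta/\pi})$ for every $\vartheta<\theta$;\label{it:V}
\item $\kappa_d(f)=O(d^{1-\vartheta/(2\pi)})$ for every $\vartheta<\theta$.\label{it:k}
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:rep} and Proposition~\ref{prop:res}, with $\alpha=\pi-\vartheta$, show that \ref{it:B} implies \ref{it:V} and \ref{it:k}.

Assume \ref{it:V} or \ref{it:k}. Then $f$ has bounded variation. Apply Theorem~\ref{thm:decay} with $d=\lceil e^{\pi\xi}\rceil$ or $d=\lceil e^{2\pi\xi}\rceil$ respectively. Since $F_{-\xi}=\overline{F_\xi}$, we get
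\begin{equation}\label{eq:expdecay}
\norm{F_\xi}_1=O(e^{-\vartheta\abs{\xi}})\quad\text{on }\abs{\xi}\ge\xi_0,\qquad\text{for every }\vartheta<\theta.
\end{equation}
The function $\phi_0$ is entire and decreases rapidly, uniformly in horizontal strips, and $\phi_\xi(\zeta)=e^{i\xi\zeta}\phi_0(\zeta)$. So $F_\xi'=dF*\phi_\xi$ is entire. For $\abs{\xi}\le\xi_0$ and $\abs{\beta}\le\pi$, its $L^1$ and $L^\infty$ norms on the line $\im\zeta=\beta$ are at most $CV_1(f)$.

For $\abs{\xi}\ge\xi_0$, fix $\psi$ with $\widehat\psi\in C_c^\infty$ equal to $1$ on the support of $\chi$. Then
\[
F_\xi(\zeta)=\int_{\mathbb{R}}F_\xi(u)e^{i\xi(\zeta-u)}\psi(\zeta-u)\,du,
\]
so the same two norms of $F_\xi'$ are at most $C\abs{\xi}e^{\abs{\beta\xi}}\norm{F_\xi}_1$. By \eqref{eq:expdecay}, the integral $\Phi(\zeta)\coloneqq\int_{\mathbb{R}}F_\xi'(\zeta)\,d\xi$ defines a holomorphic function in $\abs{\im\zeta}<\theta$. Its $L^1$ norms on horizontal lines are bounded in every smaller strip. On $\mathbb{R}$ it has Fourier transform $\widetilde f(y)\int\chi(y-\xi)\,d\xi=\widetilde f(y)$. Hence $dF=\Phi\,du$, and a primitive of $\Phi$ provides the continuation required in \ref{it:B}.
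\end{proof}

Thus if $f$ is nonconstant and $\theta>0$ is the largest angle with $f\in\mathcal{B}_\theta$, then
\[
\limsup_{d\to\infty}\frac{\log V_d(f)}{\log d}=1-\frac\theta\pi,\qquad\limsup_{d\to\infty}\frac{\log\kappa_d(f)}{\log d}=1-\frac\theta{2\pi}.
\]
When $\theta=\pi$ the lower bounds here come from Theorem~\ref{thm:jordan}. If $f$ belongs to no $\mathcal{B}_\theta$, both upper limits are at least $1$.

\subsection{Abel method}

For Abel's kernel our upper and lower bounds agree up to a constant factor. The parabolic contour below is of the kind used to invert Laplace transforms numerically \cite{WT}.

\begin{theorem}[Condition number of Abelian means]\label{thm:abel}
There is an absolute constant $c>0$ such that for $f(t)=e^{-t}$ and all $d\ge2$,
\[
\frac{c\,d^{3/4}}{\sqrt{\log d}}\le\kappa_d(f)\le\frac{40\,d^{3/4}}{\sqrt{\log d}},\qquad
\frac{c\,d^{1/2}}{\sqrt{\log d}}\le V_d(f)\le\frac{28\,d^{1/2}}{\sqrt{\log d}}.
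\]
\end{theorem}
\begin{proof}
For $L>0$, the parabola $s=\frac L2(1+iy)^2$, $y\in\mathbb{R}$, winds around the negative axis. Integrating along it,
\[
e^{-t}=\frac1{2\pi i}\int e^sr_s(t)\,\frac{ds}s.
\]
On the parabola $\alpha=\arg s=2\arctan y$, $\re s=\frac L2(1-y^2)$, and $\abs{ds/s}=2\cos(\alpha/2)\,dy$. Let $\psi(y)\coloneqq\frac12(1-y^2)+2\arctan y$. Then $\psi(1)=\pi/2$, $\psi'(1)=0$, and $\psi''\le-1$ on $[0,\infty)$. Hence
\[
\frac1{2\pi}\int e^{\re s}\,\frac{\pi^2e^{L\abs{\alpha}}}{\cos(\alpha/2)}\,\abs[\Big]{\frac{ds}s}=2\pi\int_0^\infty e^{L\psi(y)}\,dy\le2\pi e^{\pi L/2}\sqrt{\frac{2\pi}L}.
\]
By Proposition~\ref{prop:res}, this bounds $V_d(f)$ when $L=(\log d)/\pi$, and it bounds $\kappa_d(f)/\sqrt d$ when $L=(\log d)/(2\pi)$. The resulting constants are $2\sqrt2\pi^2<28$ and $4\pi^2<40$.

For the lower bounds, note that $\widetilde f(y)/(iy)=\Gamma(-iy)$. By \eqref{eq:mellin},
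\[
F_\xi(\log\xi)=\frac1{2\pi}\int\Gamma(-i\xi-iy)\,\xi^{i(\xi+y)}\chi(y)\,dy.
\]
Stirling's formula gives $\Gamma(-i\xi-iy)\,\xi^{iy}/\Gamma(-i\xi)\to e^{-\pi y/2}$ as $\xi\to\infty$, uniformly for bounded $y$. So for large $\xi$,
\[
\norm{F_\xi}_\infty\ge c\,\abs{\Gamma(i\xi)}\ge c\,\xi^{-1/2}e^{-\pi\xi/2}.
\]
Theorem~\ref{thm:decay} with $\xi=(\log d)/\pi$ and $\xi=(\log d)/(2\pi)$ gives both lower bounds for large $d$. The remaining $d$ are covered by $\kappa_d(f)\ge V_d(f)\ge1$.
\end{proof}

The bound on $\norm{F_\xi}_\infty$ used only one multiple of the chain in Proposition~\ref{prop:cycle}, and that chain has $2N\le e^{\pi\tau}$ steps. So the lower bound for $V_d(e^{-t})$ is already achieved by a chain with at most $d$ steps. We will use this in Corollary~\ref{cor:hilbert}.

\subsection{Lambert and Riesz--Ces\`aro methods}

With $P_k=kI$, the next two kernels give the Lambert and Ces\`aro sums considered in \cite{WLL}. Here the exponents are arbitrary.

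\begin{corollary}\label{cor:lambert}
If $f(t)=t/(e^t-1)$, then $\kappa_d(f)=d^{3/4+o(1)}$ and $V_d(f)=d^{1/2+o(1)}$. If $f(t)=\max(1-t,0)$, then $\kappa_d(f)$ and $V_d(f)$ are both $d^{1+o(1)}$.
\end{corollary}
\begin{proof}
The Lambert kernel is in $\mathcal{B}_{\pi/2}$, so Theorem~\ref{thm:sector} gives the upper bounds. Its transform satisfies $\abs{\widetilde f(\xi)}=\xi\abs{\Gamma(1+i\xi)\zeta(1+i\xi)}$, where $\zeta$ is now the Riemann zeta function. Since $1/\zeta(1+i\xi)=O(\log^7\xi)$ \cite[Section~3.6]{Titchmarsh}, we have $\abs{\widetilde f(\xi)}\ge e^{-(\pi/2+o(1))\xi}$. The lower bounds follow from \eqref{eq:mellin} and Theorem~\ref{thm:decay}.

For the second kernel $\abs{\widetilde f(\xi)}=1/\abs{1-i\xi}$, and the lower bounds follow in the same way. For the upper bound, $g(x)=f(x/(1-x))$ is $4$-Lipschitz on $[0,1)$. A Lipschitz function of a Hermitian matrix has the same Lipschitz constant in the Frobenius norm. With $T_k=P_k(I+P_k)^{-1}$ this gives
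\[
\norm{\Delta_kf}\le4\norm{T_k-T_{k-1}}_\Fr\le4\tr(T_k-T_{k-1}),
\]
and hence $\kappa_d(f)\le4d$.
\end{proof}

\section{Regularity}\label{sec:reg}

The regularity of matrix Abelian means is stated in \cite[Corollary~4.3]{WLL}. The proof there telescopes the differences $e^{-xP_k}-e^{-xP_{k+1}}$, but it is their norms that must be summed, and the differences need not be semidefinite when the exponents do not commute. The statement is nevertheless correct, and it remains correct with a matrix parameter.

\begin{corollary}[Regularity with a matrix parameter]\label{cor:reg}
Let $f$ be a normalized kernel with $\kappa_d(f)<\infty$, such as any of the four kernels in Section~\ref{sec:intro}. Let $0\prec P_0\preceq P_1\preceq\cdots$ and $\sum_{k=0}^\infty A_k=S$ in $\mathbb{C}^{d\times d}$. Then $\sum_{k=0}^\infty A_kf(X^{1/2}P_kX^{1/2})$ converges for every $X\succ0$, and its sum tends to $S$ as $X\to0$.
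\end{corollary}
\begin{proof}
The matrices $X^{1/2}P_kX^{1/2}$ increase with $k$. Writing $W_k\coloneqq f(X^{1/2}P_kX^{1/2})$, we have
\begin{equation}\label{eq:parts}
\sum_{k=0}^nA_kW_k=SW_0+\sum_{k=1}^n(S_{k-1}-S)(W_{k-1}-W_k)+(S_n-S)W_n.
\end{equation}
The last term tends to $0$ because $f$ is bounded. Any block of the middle sum with indices $k>m$ has norm at most $\kappa_d(f)\sup_{k\ge m}\norm{S_k-S}$. So the series converges uniformly in $X$. As $X\to0$ each $W_k$ tends to $I$, and we may pass to the limit term by term.
\end{proof}

In infinite dimensions the outcome is different. By \emph{operator exponents} we mean bounded self-adjoint operators $P_0\preceq P_1\preceq\cdots$ on $\ell^2$ with $P_k\succeq\rho_kI$, where $0<\rho_k\to\infty$. For a real series $\sum_ka_k=a$ with partial sums $s_n$, we say that \emph{the limit theorem holds} if $\sum_ka_kf(xP_k)$ converges in norm for every $x>0$ and its sum tends to $aI$ in norm as $x\to0^+$.

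\begin{corollary}[Abel's limit theorem on Hilbert space]\label{cor:hilbert}
\leavevmode
\begin{enumerate}[\normalfont(i)]
\item For a normalized kernel $f$, the limit theorem holds for all operator exponents and all convergent real series if and only if $f$ is a difference of two bounded operator monotone functions.\label{it:h1}
\item For $f(t)=e^{-t}$, it holds for all operator exponents if $s_n-a=O(n^{-\gamma})$ with $\gamma>1/2$. For each $0<\gamma<1/2$ it fails for some operator exponents and some real series with $s_n-a=O(n^{-\gamma})$.\label{it:h2}
\end{enumerate}
\end{corollary}
\begin{proof}
Consider a chain of operators with $n$ steps and numbers $\epsilon_k\in[-1,1]$, and let $\Phi(s)\coloneqq\sum_k\epsilon_k\Delta_kr_s$. For $s>0$ the operators $\Delta_kr_s$ are positive with sum at most $I$, so $\norm{\Phi(s)}\le1$. Hence $\norm{\sum_k\epsilon_k\Delta_kf}\le\norm{f}_\St$, and the proof of Corollary~\ref{cor:reg} gives sufficiency in \ref{it:h1}.

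For $\abs{\arg s}\le\beta<\pi$ we have $\abs{r_s}\le1/\cos(\beta/2)$ on $(0,\infty)$, so $\norm{\Phi(s)}\le2n/\cos(\beta/2)$. By the three lines theorem, $\norm{\Phi(s)}\le(2n/\cos(\beta/2))^{\abs{\arg s}/\beta}$. Apply Lemma~\ref{lem:rep} to $e^{-t}\in\mathcal{B}_{\pi/2}$, with $\alpha$ close to $\pi/2$ and $\beta$ close to $\pi$. This shows that $\norm{\sum_k\epsilon_k\Delta_kf}=O(n^{\gamma'})$ for every $\gamma'>1/2$, uniformly over chains. Take $1/2<\gamma'<\gamma$ and split the middle sum of \eqref{eq:parts} into dyadic blocks. It then converges uniformly in $x$, which proves the first half of \ref{it:h2}.

For the negative statements, take finite-dimensional chains $\mathcal{C}_j$ and unit vectors for which the first sum in Definition~\ref{def:main} has a value $L_j$, chosen as follows. In \ref{it:h1}, if $\norm{f}_\St=\infty$, Theorem~\ref{thm:jordan} allows $L_j\to\infty$. In \ref{it:h2}, the remark after Theorem~\ref{thm:abel} allows at most $2^j$ steps and $L_j\ge c\,2^{j/2}/\sqrt j$. Tensoring with the identity, we may regard every $\mathcal{C}_j$ as a chain on $\ell^2$. Let $x_j\to0$ so rapidly that the chains $x_j^{-1}\mathcal{C}_j$ concatenate to a sequence of operator exponents.

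Let $\mathcal{Y}$ be the Banach space of real null sequences $(s_k)$ in case \ref{it:h1}, and of real sequences with finite norm $\sup_k(k+1)^\gamma\abs{s_k}$ in case \ref{it:h2}. Suppose the limit theorem held whenever the partial sums lie in $\mathcal{Y}$. The maps $T_j:(s_k)\mapsto\sum_ka_kf(x_jP_k)$ would be pointwise limits of bounded linear maps on $\mathcal{Y}$, and would tend pointwise to $0$. Two applications of the uniform boundedness principle would give $\sup_j\norm{T_j}<\infty$. But a sequence of signs supported on the indices of $\mathcal{C}_j$ shows that $\norm{T_j}\ge L_j$ in case \ref{it:h1}. In case \ref{it:h2} these indices are $O(2^j)$, so $\norm{T_j}\ge c\,2^{-\gamma j}L_j$. Both bounds tend to infinity, a contradiction.
\end{proof}

\section{Conclusion}

For scalar exponents, the stability of the mean \eqref{eq:mean} depends only on the variation of its kernel on the positive axis. For noncommuting exponents, any growth exponent below one is fixed by the variation along complex rays. The best possible order $\sqrt d$ occurs only for differences of bounded operator monotone functions. By partial fractions this class contains $\prod_{j=1}^m(1+t/j)^{-1}$ for every $m$, so the order $\sqrt d$ is compatible with any prescribed polynomial decay of the kernel.

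Several questions remain. We do not know whether $\kappa_d(e^{-t})\sqrt{\log d}/d^{3/4}$ converges, or what the exact order is for the Lambert kernel, whose lower bound involves $\zeta(1+i\xi)$. Corollary~\ref{cor:hilbert} leaves out $\gamma=1/2$. Our condition numbers are worst cases over the exponents, and it would be interesting to find their size for random chains, such as partial sums of Wishart matrices. Finally, we have not treated the N\"orlund, Euler, Borel, and Mittag-Leffler methods of \cite{WLL}, which are not in general of the form \eqref{eq:mean}.

\end{document}
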